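# Coloring Directed Paths in Bidirected Trees with (3/2 + o(1))L Colors

Claude

*Autonomous unpublished manuscript*

**Abstract**

For every fixed $\varepsilon>0$, a deterministic polynomial-time algorithm is presented that colors any set of directed paths of maximum load $L$ in a bidirected tree with at most $(\frac32+\varepsilon)L+c_\varepsilon$ colors. The constant $c_\varepsilon$ depends only on $\varepsilon$, and the degree, depth and size of the tree are unrestricted. For large $L$ this improves the bound $5L/3$ from 1997, which no deterministic greedy algorithm can beat. The algorithm first groups paths into pairs that travel together. It then colors the tree from the root downwards, maintaining on every link a large matching between oppositely directed pairs that share a color. Improved approximation algorithms follow for weighted edge-disjoint paths in bidirected trees and, asymptotically, for wavelength routing in bidirected trees of rings.

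**Keywords**

Approximation Algorithms, Path Coloring, Wavelength Routing, Bidirected Trees, Bipartite Edge Coloring, Edge-Disjoint Paths.

## 1 Introduction

Path coloring is the basic model of wavelength assignment in all-optical networks. Connections are directed paths, colors are wavelengths, and two paths that use a link in the same direction need different colors. If the busiest direction of a link carries $L$ paths, at least $L$ colors are required. The central question for tree networks is how many colors always suffice.

Erlebach, Jansen, Kaklamanis, Mihail and Persiano [9] proved the upper bound $5L/3$, and Kumar and Schwabe [11] gave instances that need $5L/4$ colors. The upper bound also governs other problems. In particular, Erlebach and Jansen [7] converted it into a $(\frac53+\varepsilon)$-approximation for the maximum weight edge-disjoint paths problem (MWEDP). To our knowledge, all later improvements for path coloring require bounded degree.

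In this paper we show that $(\frac32+o(1))L$ colors suffice in every bidirected tree, where $o(1)$ tends to zero as $L$ grows, uniformly over all trees. The threshold on $L$ in our proof is very large, and we do not claim that $\frac32$ is the best possible constant.

An algorithm that works downwards from the root needs many colors to be used in both directions of a link, since this keeps other colors available. Counting such colors is not enough, because the paths carrying them may all turn off at the next node. We therefore look ahead, form pairs of paths that stay together, and require the shared colors to be spread over nearly all pairs. The main step restores this condition below a node up to a small error. Errors cannot be allowed to add up, as the depth is arbitrary. We show that earlier errors reach at most one child, and that at one child the condition can be restored exactly.

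### 1.1 Preliminaries

Every *link* of a bidirected tree consists of two opposite *arcs*. The *load* of an arc is the number of given paths using it, and $L$ is the maximum load. A coloring is *proper* if paths with a common arc have different colors.

We use two theorems of Kőnig on bipartite multigraphs. The edges can be colored with as many colors as the maximum degree, so a regular graph decomposes into perfect matchings. Also, the independence number equals the number of vertices minus the size of a maximum matching.

By raising $L$ by at most one and adding paths of length one, we assume that $L$ is even and that every arc has load exactly $L$. We root the tree at a leaf. We then extend both ends of every path to private new leaves, called *stubs*. The word link refers only to the original tree. The link above a node $k$ is also called $k$. For every non-root node $k$, including stubs, $k^\downarrow$ is the arc from its parent to $k$, and $k^\uparrow$ is the opposite arc.

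A path on an arc of link $k$ is *born* at the highest link that it uses on the way from $k$ to the root. At a node $v$, a path is *old* if it uses link $v$, and *new* if $v$ is its highest node. We process nodes from the root downwards and color the new paths at each. Conflicts then need to be checked only on the arcs at $v$. A color is *fresh* if it is on no old path and has not yet been used at $v$.

### 1.2 Related Work on Path Coloring and Fractional Path Coloring

Path coloring is *NP*-hard even in binary bidirected trees [8]. The bound $15L/8$ of [12] was improved to $7L/4$ in [10, 11] and then to $5L/3$ in [9]. These algorithms are greedy: they extend the coloring node by node without looking at the rest of the tree. No deterministic algorithm of this kind beats $\frac53$ [9].

For binary trees, Auletta et al. [1] obtained $7L/5+o(L)$ colors by randomization, with a depth restriction in the algorithmic version. For trees of bounded degree, Caragiannis et al. [3] computed optimal fractional colorings and rounded them. Caragiannis and Kaklamanis [4] improved the resulting approximation ratio to $1.511+o(1)$, assuming bounded degree and a load that is superlogarithmic in the size of the tree. See [5] for a survey.

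From [9, 12] we take the top-down order and the representation of a node by a regular bipartite graph, which is split into perfect matchings. Our grouping of paths is similar in purpose to the boxing of jobs by Buchsbaum et al. [2]. Section 3.2 uses the decomposition of Dulmage and Mendelsohn [6].

## 2 The Pairing Technique

Our main result is the following.

**Theorem 1** *For every fixed $\varepsilon>0$ there are a constant $c_\varepsilon$ and a deterministic polynomial-time algorithm that properly colors every set of directed paths of maximum load $L$ in a bidirected tree with at most $(\frac32+\varepsilon)L+c_\varepsilon$ colors.*

We begin with the look-ahead, which is done before any path is colored.

**Lemma 1** *Fix $\beta>0$ and an even $B\ge4$, and let $L$ be sufficiently large. In polynomial time one can choose disjoint groups of paths on each arc of each link. Every group is either a pair or a* block *of $B$ paths born at the same link, and on each arc of link $k$:*

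*(a) at most $\beta L$ paths are in no group;*

*(b) a group with no member born at $k$ is also a group on the arc above;*

*(c) at most $\beta L$ pairs have a member born at $k$.*

*Proof.* Treat the two directions separately, working upwards from the leaves. An arc inherits those groups from the arcs directly below it whose members all use it. This gives (b). Call its other paths *loose*. Form blocks as long as $B$ loose paths have the same birth link.

Every pair will have a *junior* member, born no higher than the other member. Let $q=\lceil 2B/\beta\rceil$. Call a link *saturated* if at least $q$ pairs on the current arc have their junior born there.

While more than $\beta L$ paths are loose, sort them by height of birth. Split them into an older half of at least $\beta L/3$ paths and a younger half of at least $\beta L/2$ paths. At most $L/q$ links are saturated, and each is the birth link of fewer than $B$ loose paths. So some path in the younger half is born at an unsaturated link. Make it the junior of a pair with any path from the older half. When this process stops, (a) holds.

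For (c), fix $k$ and consider the arcs at which a pair with junior born at $k$ was formed. Each carries at least $\beta L/3$ paths that also use link $k$. The highest of these arcs are pairwise incomparable and hence carry disjoint sets of paths, so there are at most $3/\beta$ of them. A pair is inherited up to the birth link of its junior. Therefore at most $q$ such pairs were formed at or below each of these arcs. The total is at most $3q/\beta\le\beta L$. ∎

When the paths of a block are colored, we cut the block into $B/2$ sets of two paths and keep this cut wherever the block occurs. These sets and the pairs of Lemma 1 are the *couples* of an arc. For a child link $k$ of a node $v$, Lemma 1 gives two facts.

**(C1)** A couple on link $k$ that consists of old paths is a couple on link $v$.

**(C2)** On each arc of $k$, at most $2\beta L$ old paths are outside such couples, and at most $3\beta L$ new paths are outside blocks.

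Let $\Gamma(k)$ be the bipartite multigraph whose vertices are the couples on $k^\downarrow$ and on $k^\uparrow$, with one edge for each color shared by two couples. It has at most $L$ vertices and maximum degree at most two. Let $\alpha(k)$ be its independence number. Our invariant is that $\alpha(k)$ exceeds $L/2$ only slightly. The next lemma is proved in Section 3.

**Lemma 2** *There is an absolute constant $C\ge1$ such that for every $\gamma\in(0,1)$ there are $B$ and $\beta\le\gamma$ with the following property. Let $L$ be sufficiently large and $s=\lceil C\gamma L\rceil$. Suppose that the old paths at $v$ are properly colored and the couples on link $v$ are fixed. In polynomial time one can extend the coloring properly to the new paths, and cut their blocks, so that:*

*(a) the old and new paths use at most $L+\alpha(v)+s$ colors;*

*(b) every child link $k$ has $\alpha(k)\le\max\{L/2,\alpha(v)\}+s$;*

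*(c) all child links except at most one have $\alpha(k)\le L/2+s$.*

The loss in (b) is removed by a second step.

**Lemma 3** *Let the old and new paths at $v$ be properly colored, let $m$ be a child link, and let $A\ge L/2$ be an integer. If $\alpha(v)\le A$ and $\alpha(m)\le A+s$, then in polynomial time one can obtain a proper coloring with $\alpha(m)\le A$ by recoloring at most $6s$ new paths, using at most $4s$ fresh colors.*

*Proof.* Call a couple on link $m$ *young* if it contains a new path. Call any other couple *available* if one of its colors is on no old path of the opposite arc of $m$. Obtain $\Gamma^+$ from $\Gamma(m)$ by joining every young couple to every young or available couple on the opposite arc.

We claim that every independent set $I$ of $\Gamma^+$ has size at most $A$. If $I$ has no young couple, it is independent in $\Gamma(v)$ by (C1). Otherwise, say that it has a young couple on $m^\uparrow$. Its couples on $m^\downarrow$ are then neither young nor available, so all their colors occur on $m^\uparrow$. By independence, they occur there on paths outside the couples of $I$. Counting paths on $m^\uparrow$ gives $2|I|\le L$, which proves the claim.

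Let $N$ be the number of couples on link $m$. Starting from a maximum matching of $\Gamma(m)$, at most $s$ augmentations give a matching $M$ of $\Gamma^+$ with $|M|\ge N-A$. Use shortest augmenting paths. The added edges form two complete bipartite graphs, and a shortest augmenting path has at most one non-matching edge from each, since two would allow a shortcut. Hence $M$ has at most $2s$ added edges.

We now realize these edges. If both ends are young, give one fresh color to a new path in each. Otherwise, give the color $c$ that makes one end available to a new path of the young end. The colors used for different edges are distinct.

Suppose that this path enters $v$ on $m^\uparrow$ and leaves on $k^\downarrow$; the other case is symmetric. No old path on $m^\uparrow$ has color $c$. The only descending old path of color $c$ uses $m^\downarrow\ne k^\downarrow$. So the path conflicts only with new paths, at most two, and we give each of them a fresh color. If such a path uses link $m$, it uses $m^\uparrow$. There its former color $c$ joined it only to the available couple, which $M$ covers by an added edge. Thus no original edge of $M$ is lost, and $M$ is a matching of the new graph $\Gamma(m)$. ∎

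*Proof of Theorem 1.* Choose $\gamma=\varepsilon/(12C)$, assuming $\varepsilon<1$. Loads below the threshold of the lemmas are handled by [9] and absorbed in $c_\varepsilon$. For larger $L$, put $A=L/2+7s$. We maintain $\alpha(k)\le A$ on every link whose paths are colored.

On the link at the root, use colors $1,\dots,L$ in both directions and cut the blocks arbitrarily. Its graph $\Gamma$ has at least $L-2\beta L$ edges and hence a matching of half that size. So its independence number is at most $L/2+\beta L\le A$.

At every further node, apply Lemma 2 and then apply Lemma 3 to the exceptional child link, if there is one. The second step deletes at most $6s$ edges from the graph of any other child link $k$, so $\alpha(k)\le L/2+s+6s=A$. At most $L+A+5s=\frac32L+12s$ colors are needed at a node. One palette of this size therefore serves all nodes. ∎

## 3 Coloring the Paths Through One Node

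This section proves Lemma 2. Throughout, $L$ is sufficiently large in terms of $\gamma$. The constant in $O(\gamma L)$ is absolute, whereas $O(1)$ may depend on $\gamma$. Children of $v$ include its stubs.

### 3.1 A Regular Bipartite Model

Put $\delta_0=\gamma$ and $\delta_{t+1}=\gamma^2\delta_t/9$. There are $2L$ old paths. Hence for some $t<\lceil2/\gamma\rceil$, the children whose number of old paths lies in $[\delta_{t+1}L,\delta_tL)$ have at most $\gamma L$ old paths in total. Call these children *medium*, those with more old paths *heavy*, and those with fewer *light*. There are $h\le2/\delta_t$ heavy children. We set $\beta=\gamma\delta_{\lceil2/\gamma\rceil}/8$.

A couple on link $v$ is *regular* if it is also a couple on the link of a heavy child. By (C2), at most $4\beta Lh\le\gamma L$ old paths at heavy children are outside regular couples.

Form a bipartite multigraph whose vertices are the arcs entering $v$ (*tails*) and the arcs leaving $v$ (*heads*). Every path through $v$ is an edge between its two arcs. A new edge between $i^\uparrow$ and $j^\downarrow$ is written $i\to j$.

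Add two artificial children $0$ and $0'$, and redirect all old paths outside regular couples as follows. A path descending to $k$ becomes an old edge $v^\downarrow0^\downarrow$ and a dummy edge $0\to k$. A path ascending from $k$ becomes a dummy edge $k\to0'$ and an old edge $0'^\uparrow v^\uparrow$. Add further dummy edges among stubs and artificial children to obtain an $L$-regular graph $G$. Dummy edges count as new. No heavy child $m$ has a loop $m\to m$.

On each arc of link $v$, pair the at most $\beta L$ paths outside couples into *imaginary* couples, and pretend that these paths have distinct fresh colors. Both arcs now have $L/2$ couples. Each couple consists of two parallel old edges at a heavy or artificial child. We call it a *down* or *up* couple according to its direction. Until Section 3.5 we work only in this model.

The components of $\Gamma(v)$ are paths and even cycles. Choose a maximum matching that misses only vertices of degree at most one. The *key color* of a matched couple is the color of its matching edge. For an unmatched or imaginary couple, it is one of its unshared colors. The other color of a couple is its *base color*.

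A shared color is thus either the key color of both its couples or the base color of both. For every shared base color $d$, set aside a fresh color $d'$. If $\Gamma(v)$ has $N$ vertices and matching number $\nu$, the number of colors so far, including the true colors of all old paths, is at most

$$2N-\nu+4\beta L\le L+\alpha(v)+4\beta L. \tag{1}$$

No further color is introduced before Section 3.5.

### 3.2 Choosing Perfect Matchings

A perfect matching has *ends* $(i,j)$ if its old edges meet $i^\downarrow$ and $j^\uparrow$. If $i=j$, it is a *through matching* at $i$, and $i$ is heavy. A shared color has ends $(i,j)$ if its down couple is at $i$ and its up couple is at $j$.

For each shared base color in turn, try to remove from the graph two successive perfect matchings with the same ends as that color. If this succeeds, the color is *served*. If only one is found, remove it and discard it; this happens at most once for each $(i,j)$.

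Let $G'$ be the regular graph that remains. Call $(i,j)$ *feasible* if $G'$ has a perfect matching with these ends. The ends of every unserved shared base color are infeasible.

Let $H=G'-v^\downarrow-v^\uparrow$. We attach a set $V(\pi)$ of vertices of $H$ to each perfect matching $\pi$ of $G'$. If $H$ has no perfect matching, $V(\pi)$ consists of all its vertices.

Otherwise, fix a perfect matching $M_0$ of $H$. Orient its edges both ways and all other edges from tail to head. *Components* are the strong components of this digraph. If $\pi$ has ends $(i,j)$, then $(\pi\cap H)\triangle M_0$ consists of a directed path from $i^\downarrow$ to $j^\uparrow$ and some directed cycles. Let $V(\pi)$ be the union of the components met by the path. Every edge of $\pi\cap H$ off the path lies inside a component, so $\pi$ matches every component outside $V(\pi)$ perfectly.

In both cases, $i^\downarrow,j^\uparrow\in V(\pi)$.

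**Lemma 4** *Let $\pi$ and $\sigma$ be disjoint perfect matchings of $G'$ with ends $(i,i')$ and $(j',j)$, where $(i,j)$ is infeasible. Then $V(\pi)\cap V(\sigma)=\emptyset$, and no edge of $\pi$ or $\sigma$ in $H$ has exactly one endpoint in $V(\sigma)$.*

*Proof.* The vertices $v^\downarrow$ and $v^\uparrow$ lie on the same cycle of $\pi\cup\sigma$. Otherwise, taking $\pi$ on the cycle of $v^\downarrow$ and $\sigma$ elsewhere would give ends $(i,j)$. Deleting them from this cycle leaves two paths of even order, so $M_0$ exists.

If $V(\pi)$ met $V(\sigma)$, there would be a simple directed path from $i^\downarrow$ to $j^\uparrow$. Such a path is $M_0$-alternating. Switching along it gives a perfect matching of $H-i^\downarrow-j^\uparrow$, contrary to infeasibility. Finally, every edge in question lies inside $V(\pi)$, inside $V(\sigma)$, or inside a component. ∎

**Lemma 5** *In polynomial time, $G'$ can be decomposed into perfect matchings with the following property. If there are through matchings at distinct children $i$ and $j$, then every edge $i\to j$ of $G'$ lies in a matching $\rho$ with ends $(i,j)$ and with $i^\uparrow,j^\downarrow\in V(\rho)$.*

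*Proof.* Start with any decomposition. Let $\pi$ and $\sigma$ be through matchings at $i$ and $j$, and let $e=i\to j$ violate the property. Then $e$ lies in a third matching $\rho$. We decompose $\pi\cup\sigma\cup\rho$ again with fewer through matchings. This can be repeated at most $L$ times.

First, $\pi\cup\sigma\cup\{e\}$ has a perfect matching with ends $(i,j)$. This is clear if $v^\downarrow$ and $v^\uparrow$ are on different cycles of $\pi\cup\sigma$. Otherwise, deleting them from their cycle leaves a path from $i^\downarrow$ to $i^\uparrow$ and a path from $j^\downarrow$ to $j^\uparrow$. Match the interiors of these paths and all other cycles, and add $e$, $v^\downarrow i^\downarrow$ and $j^\uparrow v^\uparrow$.

Remove this matching from $\pi\cup\sigma\cup\rho$ and split the rest in two. If $\rho$ has ends $(k,l)$, these two matchings have first ends $j,k$ and second ends $i,l$. They can both be through matchings only if $(k,l)=(i,j)$. In every other case we are done.

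Now let $\rho$ have ends $(i,j)$. Since $e$ violates the property, it lies inside a component $K$ outside $V(\rho)$. Every component in $V(\pi)$ reaches $K$, and every component in $V(\sigma)$ is reached from $K$. So $V(\pi)\cap V(\sigma)=K$, and every other component is perfectly matched by $\pi$ or by $\sigma$. Using $\rho$ on $K$, we get a perfect matching of $H$ that contains $e$.

Replace $e$ by $v^\downarrow j^\downarrow$ and $i^\uparrow v^\uparrow$. The result has ends $(j,i)$, and the rest of $\pi\cup\sigma\cup\rho$ splits into two matchings with ends $(i,j)$. None of the three is a through matching. ∎

### 3.3 Units and Their First Coloring

A non-artificial child is *important* if it is heavy or has at least $\gamma L$ edges to and from heavy children. There are at most $h+2h/\gamma$ important children. The *type* of a perfect matching records:

- its ends;
- for each arc of a heavy child, the important child, if any, at the other end of its edge at that arc;
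- for a matching $\pi$ of $G'$, the arcs of important children that lie in $V(\pi)$.

There are $O(1)$ types. Combine matchings of equal type two at a time into *units*, and discard the $O(1)$ that are left over. A unit is *special* if both its matchings were removed for served colors, and *ordinary* if both come from Lemma 5. We do not mix the two kinds. There are $n\ge L/2-O(1)$ units.

The matchings of a unit $\pi$ are denoted $\pi^1$ and $\pi^2$. Their order is chosen in Section 3.5. All choices before then refer only to types and to these two positions.

Give every special unit its own served color with the same ends, together with the two couples of that color. Delete from the model the couples of served colors that get no unit. On each arc, the couples still unassigned are at least as many as the ordinary units ending there. Delete the surplus, and give each ordinary unit one down and one up couple at its ends. This assignment is arbitrary for now. Only $O(1)$ couples are deleted. A color shared with a deleted couple is henceforth regarded as unshared.

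Color the new edges of the units as follows.

1. In a special unit $\pi$ with color $d$, give $d$ to $\pi^1$ and $d'$ to $\pi^2$.
2. In an ordinary unit $\pi$, give $\pi^1$ the base color of the down couple if that color is unshared. Do the same for $\pi^2$ and the up couple.
3. Suppose that the down couple of an ordinary unit $\pi$ shares its base color $d$ with the up couple of a unit $\sigma$. Then $d$ is unserved, so $\sigma$ is ordinary and $\sigma\ne\pi$. Call $(\pi,\sigma)$ a *junction*. Outside $V(\sigma^2)$, give $d$ to $\pi^1$ and $d'$ to $\sigma^2$. Inside $V(\sigma^2)$, exchange the two colors.

By Lemma 4, both colors in rule 3 form matchings, and the new edges of color $d$ avoid the arcs of its two couples. The coloring is therefore proper in the model.

At an important child $m$, every unit has a *down slot* at $m^\downarrow$ and an *up slot* at $m^\uparrow$. If the unit has a couple on that arc, the slot is this couple and is called *old*. Otherwise, the slot consists of the unit's two edges at that arc and is called *new*.

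A *pairing* at $m$ is a matching of down slots to up slots, together with a designated common color for each matched pair. In a new slot, the edge of that color is *designated* at $m$. A matched pair is *safe* if both its slots are new and belong to ordinary units. Call a child *critical* if some ordinary unit is a through unit at it.

**Lemma 6** *Every important child $m$ has a pairing that covers all slots except those of the ordinary through units at $m$. Each special unit has its two slots paired with each other by its color $d$. If $m$ is critical, then moreover:*

*(a) two old slots are paired only in special through units;*

*(b) there are at least as many safe pairs as ordinary through units at other children;*

*(c) no safe pair contains an edge between $m$ and another critical child.*

*Proof.* Special units are immediate. Call a junction $(\pi,\sigma)$ *crossing* if $V(\sigma)$ contains $m^\uparrow$ but not $m^\downarrow$. In that case $d$ occurs in the down slot of $\pi$ and the up slot of $\sigma$. The other two slots are new, because $m^\downarrow\notin V(\sigma)$ and $m^\uparrow\notin V(\pi)$, and both contain $d'$. Use these two pairs. Since $m^\uparrow\in V(\sigma)\setminus V(\pi)$, no unit is in two crossing junctions.

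Let $\tau$ be an ordinary unit that is in no crossing junction and is not a through unit at $m$. We pair its two slots with each other.

- Suppose $m^\downarrow\notin V(\tau)$, so the down slot is new. If the base color of the up couple is unshared, it occurs in both slots. Otherwise there is a non-crossing junction $(\pi,\tau)$. Then $m^\uparrow\notin V(\tau)$, and $d'$ occurs in both slots.
- Suppose $m^\downarrow\in V(\tau)$ and the up slot is new. In a junction $(\tau,\sigma)$, the set $V(\sigma)$ misses $m^\downarrow$ by Lemma 4, and it misses $m^\uparrow$ because the junction is not crossing. So the base color of the down couple occurs in both slots, whether it is shared or not.
- Suppose $m^\downarrow\in V(\tau)$ and the up slot is old. Then the down slot is new, and the edge of $\tau^2$ in it has the base color of the up couple.

Now let $m$ be critical. Then $(m,m)$ is feasible, so no junction has a color with these ends. This gives (a).

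A through unit at another child has two new slots at $m$. A crossing junction always gives one safe pair, and it gives two if all four slots are new. This gives (b).

By Lemma 5, an edge as in (c) belongs to a unit $\rho$ that has an old slot at $m$ and has both arcs of $m$ in $V(\rho)$. By Lemma 4, such a unit is in no crossing junction. Its new slot is therefore paired with its old slot. ∎

### 3.4 Pairing the Through Units

No key color has yet been used on a new edge. We use these colors to enlarge the pairings. Let $a_m$ be the number of couples at $m$, counting both arcs, and let $o_m$ be the number of key colors shared by two of them.

**Lemma 7** *For a suitable assignment of couples to ordinary units, the coloring can be changed so that it stays proper in the model and every important child $m$ has a pairing of size at least $\min\{n,\,2n-a_m+o_m\}$.*

*Proof.* Only critical children need attention. We first choose the pairs and then supply their colors.

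*Chains.* At a critical child $m$, join two couples by an edge for each color they share. The components are paths and cycles in which key and base edges alternate; call them *chains*. Since $(m,m)$ is feasible, the base edges are exactly the colors of the special through units at $m$. Their ends are paired along them.

A chain is *odd* if it is a path that begins and ends with a key edge. To *flip* a chain means to pair its couples along its key edges, releasing their former partners.

Call the two ends of an odd chain *mates* if neither belongs to a special unit. This does not depend on the assignment to ordinary units. Give as many ordinary through units as possible two mates each, and flip these chains. If any ordinary through unit at $m$ is left, all mates at $m$ have been used.

*Ports.* Each couple $p$ of a remaining through unit is unpaired and is an end of its chain, which may consist of $p$ alone. No two such couples are in one chain, as they would be mates. Flip the chain. Exactly one slot is left unpaired in place of $p$, on the same arc as $p$. We call it a *port*.

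- If the chain is not odd, the port is an old slot. Its key color is shared with no couple at $m$.
- If the chain is odd, its far end belongs to a special unit that is not a through unit. The port is the new slot of this unit at $m$.

Do this at all critical children. Two old ports are *tied* if they share their key color. Two new ports are tied if they belong to the same unit. Each port is tied to at most one other, which has the opposite direction and lies at another child. By Lemma 6(b), the number of tied ports on either arc of $m$ is at most the number of safe pairs at $m$.

*Choosing partners.* A *reserve* at $m$ is a matched pair of two new slots, or an odd chain that has not been flipped. By Lemma 6(a), both ends of such a chain are paired with new slots. Thus a reserve can be *opened*, by breaking the pair or flipping the chain, to release one new slot on each arc.

Proceed as follows. In each pair that we form, one port is said to *act*.

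1. While an untied old port and a new port on the opposite arc are unpaired, pair them. The old port acts.
2. Suppose $u$ ports remain on each arc. Open $u$ reserves, or all of them if there are fewer, taking safe pairs first. Pair the released slots with ports, first giving slots from safe pairs to the tied ports. These ports act.
3. While new ports remain on both arcs, pair two of them. The down port acts.

Step 2 serves all remaining tied ports. Hence every tied port that acts has a partner from a safe pair.

If no port remains, the pairing has size $n$. Otherwise ports remain on both arcs, all untied. By steps 1 and 3, they are all old. So step 1 used up all new ports, and step 2 opened all reserves. Each of the $2n-a_m$ new slots is now paired with an old slot. All odd chains are flipped, so every chain contains at least as many matched pairs as key edges. The pairing therefore has size at least $2n-a_m+o_m$.

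*Supplying colors.* An acting old port gives its key color to one edge of its partner slot. Suppose it is a down port at $i$, so this edge is some $i\to k$. Since $k\ne i$ and the color is on no up couple at $i$, the edge conflicts with no couple. The color is placed on a second edge only if a tied up port acts at some $j$, on an edge $l\to j$. The two edges meet only if one of them is $i\to j$, which Lemma 6(c) excludes.

Next let a new down port act at $j$. It belongs to a special unit $\pi$ with ends $(i,j)$ and colors $d,d'$. The key color $r$ of its up couple is the last edge of the chain that produced the port. So $r$ lies on two couples at $j$, and no other port uses it.

Let $x$ be the edge of $\pi^2$ at $j^\downarrow$. Recolor all other new edges of $\pi^2$ with $r$; they avoid both arcs of $j$. Then give $d'$ to an edge $j\to k$ of the partner slot. This edge does not meet $x$, as $j$ has no loop. A new up port at $i$ is treated symmetrically, using the key color $r^*$ of the down couple of $\pi$.

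If both new ports of $\pi$ act, treat the down port first. Let $y$ be the edge of $\pi^2$ at $i^\uparrow$. Recolor with $r^*$ all new edges of color $r$ other than $y$; they avoid both arcs of $i$. Then give the color of $y$ to an edge $l\to i$ of the second partner slot. The ports are tied, so $k\ne i$ and $l\ne j$ by Lemma 6(c).

- If $y\ne x$, color $r$ is on $y$ and $l\to i$. These edges are disjoint and avoid both arcs of $j$.
- If $y=x$, color $d'$ is on $i\to j$, $j\to k$ and $l\to i$. These edges are disjoint.

It remains to say which edge of a partner slot receives the color. Perform all recolorings of second matchings first. If an edge of the slot has an important child at its other end, then by the definition of types both edges form one slot at that child. At most one of them is designated there, and we take the other. If both children need to color an edge of this slot, the tail takes the first edge and the head the second. If neither edge has an important child at its other end, take the first.

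In special units, only acting new ports rely on the existing color of the second matching. So no designated color is lost. ∎

### 3.5 From the Model to the Paths

*Cutting the blocks.* Order the two matchings of every unit uniformly and independently at random. Consider a block of new paths on an arc of an important child. Its number $Y$ of designated edges is a sum of independent variables with values in $\{0,1\}$, one for each unit that meets the block. Each edge is designated with probability at most $\frac12$. Hence $\mathbf E Y\le B/2$ and $\operatorname{Var}Y\le B/4$, which gives

$$\mathbf E\max\{0,Y-B/2\}\le\sqrt B/2 .$$

Each important child has at most $2L/B$ such blocks, and the number of important children is bounded in terms of $\gamma$ alone. So we can choose $B=B(\gamma)$ to make the total expected excess at most $\gamma L$. Fix orders that achieve this bound, using conditional expectations.

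After dropping at most $\gamma L$ matched pairs, we can cut these blocks so that every couple has at most one designated edge. Blocks at other children are cut arbitrarily.

*Old paths at light children.* The model ignored the true routes of these paths, so they may conflict with new edges. We spread the conflicts out by renaming colors.

Put all model colors that lie on no couple at a heavy child into one class. Classify the colors that lie on exactly one such couple by the arc of that couple, and by whether the color is designated for it. There are at most $4h+1\le9/\delta_t$ classes. Colors on two such couples stay fixed.

Within each class, independently and uniformly permute the sets of new edges among the colors. This creates no conflict with a couple at a heavy child. It also preserves the size of each pairing and its designated edges, since old slots merely exchange their new partners.

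For a vertex $w$ of $G$, let $X_w$ count the old paths $p$ at light children such that some edge with the true color of $p$ joins $w$ to the child arc of $p$. Then $\sum_wX_w\le2L$.

In a class of size $z$, each of the $z$ edge sets has at most one edge at $w$. The other end of this edge carries fewer than $\delta_{t+1}L$ old paths at light children, and each color receives the set with probability $1/z$. Therefore

$$\mathbf E X_w\le (9/\delta_t)\,\delta_{t+1}L=\gamma^2L .$$

Two paths counted by $X_w$ have the same direction and hence different colors. The probability that both are counted is at most twice the product of their individual probabilities. It follows that

$$\mathbf E\sum_wX_w(X_w-1)\le2\sum_w(\mathbf EX_w)^2\le4\gamma^2L^2 .$$

The sum consists of indicators that each depend on two values of the permutations. Conditional expectations therefore give, in polynomial time, permutations with $X_w\le2\gamma L+1$ for all $w$.

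*Finishing the coloring.* Remove the dummy edges, and uncolor every new path that conflicts with an old path. Regular couples that were not deleted cause no conflicts. The other old paths at heavy children and those at medium children number at most $3\gamma L$, and each causes at most one conflict. Old paths at light children uncolor at most $X_w+\gamma L$ edges at a vertex $w$.

Together with the discarded matchings, the uncolored paths thus form a bipartite graph of maximum degree $O(\gamma L)$. Color it with $O(\gamma L)$ fresh colors. The coloring is now proper, and (1) gives Lemma 2(a).

*Checking the child links.* At any child link, only $O(\gamma L)$ new edges of the model are dummy edges, lie outside blocks, or were recolored in the last step.

Let $k$ be a child link that is not important. In Section 3.3, each of $2n$ colors was placed on both arcs of $k$. Section 3.4 changed only entire second matchings and edges incident with heavy children, and $k$ has fewer than $\gamma L$ edges of the latter kind. So $\Gamma(k)$ has at least $L-O(\gamma L)$ edges. It has a matching with half as many edges, and hence $\alpha(k)\le L/2+O(\gamma L)$.

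Let $m$ be important. Its old slots are couples on link $m$. All but $O(\gamma L)$ pairs from Lemma 7 therefore give disjoint edges of $\Gamma(m)$, and

$$\alpha(m)\le\max\{L/2,\ a_m-o_m\}+O(\gamma L).$$

Start from the $N$ couples and $\nu$ matching edges of $\Gamma(v)$, and remove all couples not counted by $a_m$. Each removal destroys at most one matching edge, so $a_m-o_m\le N-\nu=\alpha(v)$. This proves Lemma 2(b). Finally, $\sum_ma_m\le L$, so at most one child has $a_m>L/2$. This proves (c) and completes the proof of Lemma 2. ∎

## 4 Weighted Edge-Disjoint Paths and Trees of Rings

In MWEDP, weighted directed paths are given, and a set of pairwise arc-disjoint paths of maximum weight is sought. A *fractional coloring* gives nonnegative lengths to such sets so that every path is covered with total length at least one.

Erlebach and Jansen [7, Theorem 1 and Section 3.1] proved the following conversion. If a fractional coloring of total length at most $\rho L$ can be computed in polynomial time for every set of paths in a bidirected tree, then MWEDP in bidirected trees has a $(\rho+\varepsilon)$-approximation for every fixed $\varepsilon>0$.

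To apply it, replace every path by $M\ge c_\varepsilon/\varepsilon$ copies, color the copies by Theorem 1, and give each color class length $1/M$. The total length is at most $(\frac32+2\varepsilon)L$.

A bidirected *tree of rings* is a connected bidirected network whose 2-connected components are all cycles. In the wavelength routing problem, ordered pairs of nodes must be joined by paths, and these paths must be colored with as few colors as possible.

We use the reduction of [12, 13]: delete one link from every ring and route in the remaining tree. Compared with an optimal solution, an arc gains only paths that used the oppositely directed arc of the deleted link in its ring. The load in the tree is thus at most $2\,\mathrm{OPT}$. With [9] this gives ratio $\frac{10}3$, and we use Theorem 1 instead. Rescaling $\varepsilon$ in both applications yields the following.

**Theorem 2** *For every fixed $\varepsilon>0$, there are deterministic polynomial-time algorithms that approximate MWEDP in bidirected trees within ratio $\frac32+\varepsilon$, and that solve wavelength routing in bidirected trees of rings with at most $(3+\varepsilon)\,\mathrm{OPT}+c'_\varepsilon$ colors, where $c'_\varepsilon$ depends only on $\varepsilon$.*
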